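# Conditional Coverage of the Cost of an Arbitrary Decision Rule, with No Validation Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*— A decision is computed from $N$ i.i.d. observations. The coverage of a threshold is the probability, given the data, that the cost of the decision on a new observation does not exceed it. For least squares, Carè, Garatti and Campi built thresholds with guaranteed *mean* coverage. We show that, with vector observations, the coverage of those thresholds can fall short by a constant, with a probability that does not vanish as $N$ grows. We then construct randomized thresholds whose coverage obeys the Chernoff bound of an independent validation sample of size $N$, up to a factor $O(\sqrt N)$. This holds for every distribution, every real-valued cost and every decision rule that ignores the order of the data. No observation is withheld from the decision. The thresholds can be infinite if the decision is too sensitive to the data. We bound them in closed form for least squares and, under local quadratic bounds, for local minimizers. For strongly monotone equations and for gradient descent on smooth convex losses, with costs that are smooth or are Lipschitz functions of a linear prediction, we obtain a dimension-free, one-sided Dvoretzky–Kiefer–Wolfowitz inequality with explicit margins.**

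## I. INTRODUCTION AND PROBLEM SET-UP

Let $\mathsf D^N=z_1,\dots,z_N$ be independent observations with a common unknown distribution $F$. A *decision rule* $x(\cdot)$ maps samples to elements of a set $X$, and its output does not depend on the order of the sample.¹ The decision that is implemented is
$$\hat x_N:=x(\mathsf D^N).$$
A decision $x$ pays the cost $\ell(x,z)\in\mathbb R$ on the observation $z$. The rule is not required to minimize this cost. The empirical costs are $q_i:=\ell(\hat x_N,z_i)$, and subscripts in parentheses denote increasing order.

*Definition 1:* The *coverage* of a threshold $t\in\mathbb R\cup\{+\infty\}$ is
$$\mathcal C(t):=F\{z:\ \ell(\hat x_N,z)\le t\}.$$
It is a random variable, since $\hat x_N$, and possibly $t$, depend on the data. Its expectation is the *mean coverage*. ⋆

*Example 1 (least squares):* Let $z=(A,b)\in\mathbb R^{n\times d}\times\mathbb R^n$ and $\ell(x,z)=\|Ax-b\|^2$, and let $\hat x_N$ minimize the sum of the costs. Write $K_i=A_i^TA_i$ and $r_i=A_i\hat x_N-b_i$. Carè, Garatti and Campi [1], [2] introduced the statistics
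$$\bar q_i=q_i+6\,r_i^TA_i\Big(\sum_{j\ne i}K_j\Big)^{-1}A_i^Tr_i\quad\text{if }K_i\prec\frac16\sum_{j\ne i}K_j,\tag{1}$$
with $\bar q_i=+\infty$ otherwise. They proved that $\mathbb E[\mathcal C(\bar q_{(k)})]\ge k/(N+1)$ for every $F$. Note that a finite $\bar q_i$ is at most $2q_i$. ⋆

A decision is often designed once and used many times. Its user therefore needs to know the coverage attained with the sample at hand. If a second sample is available, the following classical result answers this need, see [3], [4].

*Theorem 1:* Let $t_1,\dots,t_N$ be the costs of $\hat x_N$ on $N$ further independent observations from $F$. For $0<c<k/N$,
$$\Pr\{\mathcal C(t_{(k)})\le c\}\le\Pr\{\mathrm{Bin}(N,c)\ge k\}\le e^{-N\,\mathrm{kl}(k/N,\,c)},$$
where $\mathrm{kl}(p,c)=p\ln\frac pc+(1-p)\ln\frac{1-p}{1-c}$. The first inequality is an equality for continuously distributed costs. ⋆

No comparable statement holds for (1).

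*Example 2 (the mean coverage can mislead):* For every large multiple $N$ of 5, there is a least squares problem such that
$$\Pr\{\mathcal C(\bar q_{(3N/5)})\le0.51\}\ge0.02.$$

Put $r=2N/5$, $\pi=\Pr\{\mathrm{Bin}(N,\frac12)\le r\}$, $\pi'=\Pr\{\mathrm{Bin}(N,\frac12)\le r+7\}$ and $M=\lceil1/\pi'\rceil$. An observation consists of $M$ fair bits $\xi_j$ and a uniform label $y\in\{1,\dots,N^3\}$, all independent. The vector $x\in\mathbb R^d$ has a coordinate $x_{j,T}$ for each $j\le M$ and each set $T$ of $r$ labels. The observation *touches* $(j,T)$ if $\xi_j=1$ and $y\notin T$. Its cost is
$$\frac{\|x\|^2}{4Nd}+\sum_{(j,T)\text{ touched}}(x_{j,T}-1)^2 .$$
Comparison with the all-ones vector gives $q_i\le1/4$ for all $i$.

Let $Y_j$ count the observations with $\xi_j=1$. Consider the event that the labels are distinct, that $Y_{j^*}\le r$ for one index $j^*$, and that $Y_j\ge r+8$ for all the others. Its probability is $(1-o(1))M\pi(1-\pi')^{M-1}$. The ratio of consecutive binomial probabilities tends to $2/3$ near $r$ and decreases to the left of $r$, so $\pi/\pi'\to(2/3)^7$. Hence the probability of the event tends to $(2/3)^7/e>0.021$.

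On this event, at least $3N/5$ observations have $\xi_{j^*}=0$. Every coordinate touched by one of them is touched by at least seven other observations. The matrices $K_i$ are diagonal, so these observations satisfy the condition in (1), and $\bar q_{(3N/5)}\le1/2$.

On the other hand, some coordinate $(j^*,T)$ is untouched, and $\hat x_N$ vanishes there. A new observation touches it with probability $\frac12(1-r/N^3)$, and then pays at least 1. ⋆

The main result of this paper is a threshold $\tau$, computed from $\mathsf D^N$ and one random draw of indices, such that
$$\Pr\{\mathcal C(\tau)\le c\}\le\sqrt{13N}\;e^{-N\,\mathrm{kl}(k/N,\,c)}$$
for prescribed $c<k/N$. The exponent is that of Theorem 1, although there is no second sample. The inequality needs no convexity, optimality, stability or bound on the dimension.

Such properties affect only the *size* of $\tau$. In the cases worked out below, $\tau$ exceeds an empirical cost by a margin with two parts. One is, up to a logarithm, the influence of a single observation. The other is proportional to the accepted loss of coverage.

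¹ Measurability is taken for granted. An independent random seed is handled by conditioning on it. A rule that reads the data in random order is covered by attaching an independent uniform mark to each observation and sorting by the marks.

### A. Frequently used notations

1. For $S\subseteq\{1,\dots,N\}$, $S^c$ is its complement and $\mathsf D_S$ is the unordered sample of the $z_i$, $i\in S$.
2. $\lambda_{\max}$ is the largest eigenvalue, and $\prec,\preceq$ are the usual orders of symmetric matrices.
3. For vectors $a=(a_1,\dots,a_N)$ in a real Hilbert space, $\Gamma(a)$ is the largest eigenvalue of their Gram matrix.

### B. Bibliographic remarks

The starting point is [1], [2], which treat the mean coverage for least squares. The distribution of the coverage is understood for decisions determined by a few observations, as in scenario optimization [5], [6] and compression schemes [7]. Least squares and other averaging methods generally depend on all the observations, and are outside that theory.

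In predictive inference, $\mathcal C$ is called the training-conditional coverage. Full conformal prediction and the jackknife+ [8] do not control it in general [9]. Positive results [10]–[12] assume that the algorithm is stable. The exponential bounds of [13], [14] assume uniform stability, and are compared with ours in Example 3. Stability cannot be certified with useful power by black-box tests on limited data [15]. This does not conflict with our result, which inspects the observed costs $\ell(\cdot,z_i)$ as functions on $X$.

Several ideas in the proofs are borrowed. Moments of the risk are turned into a counting problem as in [5]. Pairwise exclusion is the mechanism of the tournament arguments in [8], [16], and of Tuza's inequality for set pairs [17]. The passage from random subsets to Chernoff bounds is from [18]. To our knowledge, the threshold (2), its exclusion property for blocks of any size (Lemma 1), and the resulting guarantees are new.

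### C. Structure of the paper

Section II states the results. Section III gives two numerical illustrations, and Section IV contains the proofs.

## II. MAIN RESULT

### A. Main Theorem

Fix integers $1\le u\le k\le N$. Also fix a *penalty*, that is, an arbitrary function $J(x;B,B')\in\mathbb R\cup\{+\infty\}$ of a decision and two unordered samples. The threshold is obtained in three steps.

1. Select $k$ *candidate* indices, in any data-dependent way. A natural choice is the $k$ smallest empirical costs.
2. Draw a set $I$ of $u$ candidates, uniformly at random.
3. For nonempty $S\subseteq I$, put $J_S(x):=J(x;\mathsf D_{I^c},\mathsf D_{I\setminus S})$. Let
$$\tau_I:=\max_{\emptyset\ne S\subseteq I}\ \sup_{x\in X}\Big[\min_{i\in S}\ell(x,z_i)-J_S(x)+J_S(\hat x_N)\Big].\tag{2}$$
If some $J_S(\hat x_N)$ is infinite, let $\tau_I:=+\infty$.

Thus $\tau_I$ records how far the costs in a group $S$ can be raised together by moving the decision. The move is charged through a function that has not seen $S$. Taking $x=\hat x_N$ shows that $\tau_I\ge\max_{i\in I}q_i$.

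*Theorem 2:* For every distribution, cost, decision rule and penalty, and for all integers $m\ge0$ and all $c\in(0,1)$,
$$\mathbb E\big[(1-\mathcal C(\tau_I))^m\big]\le\frac{\binom Nu}{\binom ku\binom{u+m}u},\tag{3}$$
$$\Pr\{\mathcal C(\tau_I)\le c\}\le\sqrt{1+12u}\;c^u\,\frac{\binom Nu}{\binom ku}.\tag{4}$$
The probability refers to both $\mathsf D^N$ and $I$. If $\epsilon:=k/N-c>0$, the right-hand side of (4) is at most
$$\sqrt{1+12u}\;e^{-N\,\mathrm{kl}(k/N,\,c)}\qquad\text{for }u=\lceil\epsilon N/(1-c)\rceil,\tag{5}$$
$$\sqrt{1+12u}\;e^{-N\epsilon^2/2}\qquad\text{for }u=\lceil\epsilon k\rceil.\tag{6}$$
⋆

*Remark 1 (scenario optimization):* Let $J_S$ vanish at $x(\mathsf D_{I^c})$ and be infinite elsewhere. If deleting $I$ leaves the decision unchanged, then $\tau_I=\max_{i\in I}q_i$. Suppose that there are always $s<N$ observations such that any of the others can be deleted together without changing the decision. With those others as candidates, (5) bounds the coverage of $q_{(N)}$ with exponent $N\,\mathrm{kl}(1-s/N,c)$. This is the large-deviation form of the scenario bounds [5], [6], which thus appear as the case of zero margin. ⋆

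*Remark 2 (scope):* Formula (2) involves $2^u-1$ subsets and can be hard to evaluate. Any upper bound on $\tau_I$ inherits the guarantee, and we next give computable ones. The theorem does not assert that $\tau_I$ is finite. Nor does it reproduce the exact mean bound $k/(N+1)$ of [1] for all $k$; it does so for $k=u=N$. ⋆

### B. Explicit thresholds

For additive criteria, fix $R:X\to\mathbb R\cup\{+\infty\}$ and write
$$V(x):=R(x)+\sum_{i=1}^N\ell(x,z_i),\qquad V^S(x):=V(x)-2\sum_{i\in S}\ell(x,z_i).$$
In $V^S$, the costs in $S$ enter with the opposite sign. Let $X_0\subseteq X$ be a region computed from $\mathsf D_{I^c}$ alone. It can be $X$, or a ball around the output of a local solver run on $\mathsf D_{I^c}$. Parts (i)–(iii) below use the penalty
$$J_S(x)=\frac1{|S|}\Big(R(x)+\sum_{i\notin S}\ell(x,z_i)\Big)\ \text{ on }X_0,\qquad J_S=+\infty\ \text{ elsewhere}.\tag{7}$$
This is a legitimate penalty, because $|S|=u-|I\setminus S|$. Throughout, $w:=x-\hat x_N$.

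*Theorem 3:*

(i) *Additive criteria.* If $\hat x_N\in X_0$ and $R(\hat x_N)<\infty$, then
$$\tau_I\le\max_{i\in I}q_i+\max_{\emptyset\ne S\subseteq I}\frac{V^S(\hat x_N)-\inf_{X_0}V^S}{|S|}.$$

(ii) *Local minimizers.* Suppose in addition that $X=\mathbb R^d$ and that, for $x\in X_0$ and $i\in I$,
$$V(x)\ge V(\hat x_N)+\tfrac12w^THw,\qquad \ell(x,z_i)\le q_i+g_i^Tw+\tfrac12w^TH_iw,$$
where $H_i\succeq0$ and $\tilde H:=H-2\sum_{i\in I}H_i\succ0$. Then
$$\tau_I\le\max_{i\in I}q_i+2\lambda_{\max}\big([g_i^T\tilde H^{-1}g_j]_{i,j\in I}\big).$$

(iii) *Least squares.* Let $\ell$ be as in Example 1, let $R$ be proper and convex, let $X_0=\mathbb R^d$, and let $\hat x_N$ minimize $V$. Let $h_I$ be the least $h\ge0$ with $\sum_{i\in I}K_i\preceq h\sum_{i=1}^NK_i$. If $h_I<1/2$, then
$$\tau_I\le\frac{1+2h_I}{1-2h_I}\,\max_{i\in I}q_i.\tag{8}$$

(iv) *Arbitrary rules.* Let $X$ be a real Hilbert space. Fix $L\ge0$ and $\theta>0$ with $\theta\ge uL$, and use $J_S(x)=\theta\|x-x(\mathsf D_{S^c})\|^2/|S|$. Suppose that, for $i\in I$,
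$$\ell(x,z_i)\le q_i+|\langle a_i,w\rangle|+\tfrac L2\|w\|^2\quad\text{for all }x.\tag{9}$$
Then
$$\tau_I\le\max_{\emptyset\ne S\subseteq I}\frac1{|S|}\Big[\sum_{i\in S}q_i+\frac1\theta\max_{\sigma_i=\pm1}\Big\|\sum_{i\in S}\sigma_ia_i\Big\|^2+4\theta\|\hat x_N-x(\mathsf D_{S^c})\|^2\Big].\tag{10}$$
⋆

The inequalities assumed in Theorem 3 concern only the observed data, and the vectors and matrices in them may depend on those data. If they fail for a given sample, one reports $+\infty$ and Theorem 2 remains in force. In (ii), $V$ may be nonconvex and may have better minima outside $X_0$.

*Remark 3 (size of the least squares margin):* The number $h_I$ is the leverage of the block $I$. Suppose that every candidate has $h_{\{i\}}\le\bar h$. Apply Lemma 2 of Section IV to the matrices $K_i$, normalized by their sum on its range. With probability at least $1-\eta$ over the draw of $I$,
$$h_I\le\max\{6u/k,\ \bar h\log_2(d/\eta)\}.$$
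With $u$ as in (6) and $\epsilon k\ge1$, the first term is at most $12\epsilon$. ⋆

### C. A bound for all ranks at once

The random draw can be dispensed with when the effect of deleting data is controlled by a sum of vectors. Suppose that there are data-dependent vectors $v_1,\dots,v_N$, in some real Hilbert space, such that
$$\|\hat x_N-x(\mathsf D_{S^c})\|\le\Big\|\sum_{i\in S}v_i\Big\|\quad\text{for all }S.\tag{11}$$
For $\epsilon\in(0,1)$ and a family of vectors $a$, define
$$\rho_i(a):=\|a_i\|^2\log_2(4N)+12\,\epsilon\,\Gamma(a).$$

*Theorem 4:* Let $X$ be a real Hilbert space. Fix $\epsilon\in(0,1)$, $L\ge0$ and $\theta>0$ with $\theta\ge2\epsilon NL$. Suppose that, almost surely, (9) holds for all $i$ and (11) holds. Put
$$q_i^+:=q_i+\rho_i(a)/\theta+4\theta\rho_i(v).$$
Then
$$\Pr\Big\{\mathcal C(q^+_{(k)})\ge\frac kN-\epsilon\ \text{ for all }k=1,\dots,N\Big\}\ge1-8N^{3/2}e^{-N\epsilon^2/2}.$$
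⋆

Condition (9) holds for any cost with an $L$-Lipschitz gradient, with $a_i=\nabla\ell(\hat x_N,z_i)$. It holds with $L=0$ for any 1-Lipschitz function of a linear prediction $\langle a_i,x\rangle$. Condition (11) holds in the following two cases.

*Strongly monotone equations.* Let $x(B)$ solve $0\in T_0(x)+\sum_{z\in B}T(x,z)$, where the $T(\cdot,z)$ are monotone, $T_0$ is $\mu$-strongly monotone, and solutions exist. This includes convex programs with a strongly convex regularizer, and equilibria of strongly monotone games. Write the equation at $\hat x_N$ as $t_0+\sum_{i=1}^Nt_i=0$. The operator without $S$ takes the value $-\sum_{i\in S}t_i$ at $\hat x_N$, and the value 0 at $x(\mathsf D_{S^c})$. Strong monotonicity gives (11) with $v_i=t_i/\mu$.

*Gradient descent.* Let $x(B)$ result from a fixed number $n_0$ of steps $x\mapsto x-\eta\sum_{z\in B}\nabla f(x,z)$, from a fixed starting point. Assume that $f(\cdot,z)$ is convex with an $L_0$-Lipschitz gradient, and that $0<\eta\le2/(NL_0)$. Each step is then nonexpansive. If $x_t$ are the iterates on the full sample, induction bounds the left-hand side of (11) by $\eta\sum_{t<n_0}\|\sum_{i\in S}\nabla f(x_t,z_i)\|$. By the Cauchy–Schwarz inequality, (11) holds with $v_i=\eta\sqrt{n_0}\,(\nabla f(x_t,z_i))_{t<n_0}\in X^{n_0}$.

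*Example 3 (comparison with stability bounds):* Let $\|a_i\|\le1$. Let $\hat x_N$ minimize a closed $\mu$-strongly convex regularizer plus a sum of convex 1-Lipschitz functions of the $\langle a_i,x\rangle$. Kernel support vector machines, logistic regression and quantile regression have this form. Let the cost also be 1-Lipschitz in the prediction. With $\theta=\mu/2$,
$$q_i^+-q_i\le\frac4\mu\big(\log_2(4N)+12\epsilon\Gamma(a)\big).$$
In what follows we ignore logarithms. The uniform stability of this rule is $\beta=O(1/\mu)$. The bounds of [13], [14], applied to a ramp of width $\rho$, give a coverage loss of order $\beta/\rho+N^{-1/2}$. They need a margin $\sqrt N/\mu$ to reach the loss $N^{-1/2}$. Theorem 4 needs only $(1+\Gamma(a)/\sqrt N)/\mu$. Since $\Gamma(a)\le N$, this is never of larger order. It is smaller by a factor $\sqrt N$ when the regressors are spread enough that $\Gamma(a)\le\sqrt N$. ⋆

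*Example 4 (both terms of the margin are needed):* Let $z$ be uniform on the signed basis vectors $\pm e_1,\dots,\pm e_d$. Let $\ell(x,z)=-\langle z,x\rangle$ and $x(B)=\sum_{z\in B}z$. Theorem 4 applies with $a_i=v_i=z_i$, $L=0$ and $\theta=1/2$. Its margin is $4\log_2(4N)+48\epsilon\Gamma$, where $\Gamma=\max_jn_j$ and $n_j$ counts the observations on axis $j$.

First take $d=N^3$. With probability tending to one, $\Gamma=1$ and all $q_i=-1$. Any margin below 1 then gives coverage at most $N^{-2}$. So the first term is necessary, up to its logarithm.

Next take $d=\lceil N^{1/4}\rceil$ and $\epsilon=\frac18\sqrt{d/N}$. Use the margin $\rho=C\log N+\kappa\epsilon\Gamma$, with fixed $C>0$ and $\kappa\in(0,1]$. We claim that, for large $N$, some rank $k$ has coverage below $k/N-\epsilon$ with probability at least $e^{-32\kappa N\epsilon^2}$. Hence the second term cannot be replaced by $o(\epsilon\Gamma)$.

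With probability tending to one, all $n_j$ lie in $[N/(2d),2N/d]$. Condition on such counts. The coordinates $X_j$ of $\hat x_N$ are independent sums of $n_j$ random signs, so that
$$\Pr\{|X_j|\le\rho\}\le(\rho+1)/\sqrt{n_j}\le0.36\kappa.$$
By Khintchine's inequality, $\sum_j|X_j|$ has mean at least $\frac12\sqrt{Nd}$, and its variance is at most $N$. It therefore exceeds $\frac14\sqrt{Nd}$ with probability at least $1-16/d$.

This event and the event $\min_j|X_j|>\rho$ are increasing in the independent variables $|X_j|$, so they are positively correlated. Overall, both occur with probability at least
$$(1-o(1))(1-0.36\kappa)^d\ge e^{-\kappa d/2}=e^{-32\kappa N\epsilon^2}.$$
When they do, the $k=N/2+\frac12\sum_j|X_j|$ observations that agree in sign with $\hat x_N$ have $q_i+\rho<0$. The $k$-th threshold then has coverage at most $1/2<k/N-\epsilon$. ⋆

## III. NUMERICAL EXAMPLES

In both examples the candidates are the $k$ smallest empirical costs, and (8) is used.

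### A. Facility location

Let $\hat x_N$ be the average of $N$ client positions, and let the cost be the squared distance to a client. Then $h_I=u/N$ in every dimension. Take $N=10^6$, $k=9\cdot10^5$, $u=10^4$ and $c=0.898$. The threshold (8) is at most $1.041\,q_{(k)}$, whichever $I$ is drawn. By (13) below, the logarithm of the bound (4) is at most
$$\tfrac12\ln(1+12u)+u\ln\frac{0.898}{0.9}+\frac{0.1\,u^2}{2(k-u)}<-10.7.$$
So, for every client distribution, the empirical 90% cost level increased by 4.1% covers more than 89.8% of the population, with confidence at least $1-3\cdot10^{-5}$.

### B. Regression with many parameters

Let the observations be scalar, with centered nondegenerate Gaussian regressors and arbitrary responses. Let $d/N\to\omega\in(0,1/2)$ and $u=o(N)$.

The hat matrix $P$ is a uniformly random projection of rank $d$, and $h_I$ is the norm of its principal submatrix on $I$. For a unit vector $y$, the variable $y^TPy$ is $\mathrm{Beta}(d/2,(N-d)/2)$. It deviates from $d/N$ by more than $t$ with probability at most $2e^{-Nt^2}$, see [19]. A $1/4$-net for each $I$ gives
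$$\Pr\Big\{\max_{|I|=u}|h_I-d/N|>2t\Big\}\le2\binom Nu9^ue^{-Nt^2}\to0.$$
Thus (8) multiplies $q_{(k)}$ by at most $(1+2\omega)/(1-2\omega)$ in the limit. The limiting factor in (1) is $(1+5\omega)/(1-\omega)$ for $\omega<1/7$, and is infinite for $\omega>1/7$.

| $\omega$ | factor in (1), mean guarantee | factor in (8), conditional guarantee |
|---|---|---|
| 0.05 | 1.32 | 1.22 |
| 0.10 | 1.67 | 1.50 |
| 0.20 | $\infty$ | 2.33 |

With $\epsilon=2\sqrt{\ln N/N}$ in (6), the coverage is at least $k/N-\epsilon$ with probability tending to one.

## IV. PROOFS

### A. Proof of Theorem 2

The proof rests on a deterministic lemma. Fix $m\ge1$, a sample $B$ of size $N-u$, and $u+m$ further observations indexed by a set $\Omega$. For $I\subset\Omega$ with $|I|=u$, let $x_I$ and $\tau_I$ be the decision and the threshold (2) computed from $B$ and the observations in $I$. Call $I$ *exceeded* if $\ell(x_I,z_j)>\tau_I$ for every $j\in\Omega\setminus I$.

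*Lemma 1:* At most one set $I$ is exceeded. ⋆

*Proof:* Suppose that $I\ne I'$ are both exceeded. Then $\tau_I$ and $\tau_{I'}$ are finite, and $S=I\setminus I'$ and $S'=I'\setminus I$ are nonempty. Since $I\setminus S=I\cap I'=I'\setminus S'$, the penalty attached to $S$ in $\tau_I$ is the same function as the one attached to $S'$ in $\tau_{I'}$. Call it $G$. Both $G(x_I)$ and $G(x_{I'})$ are finite.

Choose the set $S$ and the point $x=x_{I'}$ in (2). As $S\subseteq\Omega\setminus I'$,
$$\tau_I\ge\min_{i\in S}\ell(x_{I'},z_i)-G(x_{I'})+G(x_I)>\tau_{I'}-G(x_{I'})+G(x_I).$$
Hence $\tau_I-G(x_I)>\tau_{I'}-G(x_{I'})$. Exchanging $I$ and $I'$ gives the opposite strict inequality, a contradiction. ∎

*Proof of (3).* The case $m=0$ is trivial. Fix a deterministic set $I_0$ of $u$ indices. Add independent observations $z_{N+1},\dots,z_{N+m}$ from $F$, and put $B=\mathsf D_{I_0^c}$ and $\Omega=I_0\cup\{N+1,\dots,N+m\}$. Conditioning on $\mathsf D^N$ gives
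$$\mathbb E[(1-\mathcal C(\tau_{I_0}))^m]=\Pr\{I_0\text{ is exceeded}\}.$$
By exchangeability, all $u$-subsets of $\Omega$ have the same probability of being exceeded. By Lemma 1, it is at most $1/\binom{u+m}u$.

Given the data, the random set $I$ equals $I_0$ with probability at most $1/\binom ku$. Summing over the $\binom Nu$ sets $I_0$ proves (3).

*Proof of (4).* Choose $m$ so that $u+m=\lfloor u/c\rfloor$, and let $Y\sim\mathrm{Bin}(u+m,c)$. Markov's inequality and (3) give
$$\Pr\{\mathcal C(\tau_I)\le c\}\le\frac{\binom Nu}{\binom ku\binom{u+m}u(1-c)^m}=\frac{\binom Nu}{\binom ku}\cdot\frac{c^u}{\Pr\{Y=u\}}.$$
Since $u<(u+m+1)c<u+1$, the mode of $Y$ is $u$. Moreover $\mathrm{Var}\,Y\le u$.

Add to $Y$ an independent uniform variable on $[0,1]$. The sum has variance at most $u+1/12$ and a density bounded by $\Pr\{Y=u\}$. A density bounded by $b$ has variance at least $1/(12b^2)$. Therefore $\Pr\{Y=u\}\ge(1+12u)^{-1/2}$, which proves (4).

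*Proof of (5).* Put $p=k/N$ and, for $0\le s\le k$,
$$b_s:=c^s\binom Ns\Big/\binom ks=\prod_{j<s}\frac{c(N-j)}{k-j}.\tag{12}$$
The $j$-th factor is below 1 exactly when $j<\epsilon N/(1-c)$, and $\epsilon N/(1-c)\le k$. So the value of $u$ in (5) minimizes $b_s$. For every $\lambda>0$, it follows that
$$b_u(1+\lambda)^k\le\sum_{s=0}^k\binom ks\lambda^sb_s\le(1+\lambda c)^N.$$
The choice $1+\lambda=p(1-c)/(c(1-p))$ gives $b_u\le e^{-N\,\mathrm{kl}(p,c)}$. If $p=1$, let $\lambda\to\infty$.

*Proof of (6).* The factors in (12) can be written as
$$\frac{c(N-j)}{k-j}=\Big(1-\frac\epsilon p\Big)\Big(1+\frac{(1-p)j}{k-j}\Big).\tag{13}$$
For $j<u=\lceil\epsilon k\rceil$ we have $j<\epsilon k<pk$, so the last fraction is at most $j/k$. Hence
$$\ln b_u\le-\frac{u\epsilon}p+\frac{u(u-1)}{2k}\le-\frac{u\epsilon}{2p}\le-\frac{N\epsilon^2}2.$$
∎

### B. Proof of Theorem 3

In every part, the minimum over $S$ in (2) is bounded by the average over $S$. Write $Q_S=\sum_{i\in S}q_i$.

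(i) With the penalty (7) and $x\in X_0$, the bracket in (2), multiplied by $|S|$, is at most
$$2\sum_{i\in S}\ell(x,z_i)-V(x)+V(\hat x_N)-Q_S=Q_S+V^S(\hat x_N)-V^S(x).$$
Since $Q_S\le|S|\max_{i\in I}q_i$, the claim follows.

(ii) Let $g_S=\sum_{i\in S}g_i$. On $X_0$,
$$V^S(\hat x_N)-V^S(x)\le2g_S^Tw-\tfrac12w^T\tilde Hw\le2g_S^T\tilde H^{-1}g_S.$$
The last term is twice the quadratic form of $[g_i^T\tilde H^{-1}g_j]_{i,j\in I}$ at the indicator vector of $S$, whose squared norm is $|S|$. Now apply (i).

(iii) Let $y\ge0$ satisfy $y^2=w^T(\sum_iK_i)w$. Optimality of $\hat x_N$ and convexity of $R$ give $V(x)-V(\hat x_N)\ge y^2$. Also $\sum_{i\in S}\|A_iw\|^2\le h_Iy^2$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in S}(\ell(x,z_i)-q_i)\le2\sqrt{h_IQ_S}\,y+h_Iy^2.$$
Consequently,
$$V^S(\hat x_N)-V^S(x)\le4\sqrt{h_IQ_S}\,y-(1-2h_I)y^2\le\frac{4h_IQ_S}{1-2h_I},$$
and (i) gives (8).

(iv) Let $\delta=\hat x_N-x(\mathsf D_{S^c})$, and choose signs with $\sigma_i\langle a_i,w\rangle=|\langle a_i,w\rangle|$. The bracket in (2), multiplied by $|S|$, is at most
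$$Q_S+\Big\langle\sum_{i\in S}\sigma_ia_i-2\theta\delta,\ w\Big\rangle-\Big(\theta-\frac{L|S|}2\Big)\|w\|^2.$$
Since $\theta-L|S|/2\ge\theta/2$, this is at most
$$Q_S+\frac1{2\theta}\Big\|\sum_{i\in S}\sigma_ia_i-2\theta\delta\Big\|^2\le Q_S+\frac1\theta\Big\|\sum_{i\in S}\sigma_ia_i\Big\|^2+4\theta\|\delta\|^2 .$$
∎

### C. Proof of Theorem 4

We use the matrix Chernoff bound for sampling without replacement [20, Theorem 2.2], in the following form.

*Lemma 2:* Let $M_1,\dots,M_k$ be positive semi-definite matrices of size $D$ and norm at most $b$. Let $I$ be a uniformly random set of $u$ indices, and put $\nu=\frac uk\lambda_{\max}(\sum_iM_i)$. For $t>\nu$,
$$\Pr\Big\{\lambda_{\max}\Big(\sum_{i\in I}M_i\Big)\ge t\Big\}\le D\,(e\nu/t)^{t/b}.$$
⋆

Theorem 4 is trivial if $N\epsilon^2<1$, and only ranks $k>\epsilon N$ matter. Assume $N\epsilon^2\ge1$ and fix such a rank. Then $\epsilon k>1$, so $u=\lceil\epsilon k\rceil$ satisfies $u\le2\epsilon k$ and $uL\le\theta$. Take as candidates the $k$ indices with the smallest $q_i^+$, and use the penalty of Theorem 3(iv).

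Condition on the data. Consider the operators $M_i=\langle a_i,\cdot\rangle a_i/\rho_i(a)$ on the span of the $a_i$, which has dimension at most $N$. (If all the $a_i$ vanish, (14) below is trivial.) By the definition of $\rho_i(a)$, Lemma 2 applies with $b=1/\log_2(4N)$ and $\nu\le1/6$. Hence $\lambda_{\max}(\sum_{i\in I}M_i)\le1$, except with probability at most $N(e/6)^{\log_2(4N)}\le1/4$.

In that case, the Gram matrix of the vectors $a_i/\sqrt{\rho_i(a)}$, $i\in I$, has norm at most 1. Therefore
$$\Big\|\sum_{i\in S}\sigma_ia_i\Big\|^2\le\sum_{i\in S}\rho_i(a)\quad\text{for all }S\subseteq I\text{ and all signs}.\tag{14}$$
The same argument applies to the $v_i$. With conditional probability at least $1/2$, both conclusions hold, and then (10) and (11) give
$$\tau_I\le\max_{\emptyset\ne S\subseteq I}\frac1{|S|}\sum_{i\in S}q_i^+\le q^+_{(k)}.$$
Coverage is nondecreasing in the threshold. With $c=k/N-\epsilon$, (6) yields
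$$\Pr\{\mathcal C(q^+_{(k)})\le c\}\le2\Pr\{\mathcal C(\tau_I)\le c\}\le2\sqrt{13N}\,e^{-N\epsilon^2/2}.$$
A union bound over $k$ completes the proof. ∎

## REFERENCES

[1] A. Carè, S. Garatti, and M. C. Campi, "Least squares estimates and the coverage of least squares costs," in *Proc. 52nd IEEE Conference on Decision and Control*, 2013.

[2] A. Carè, S. Garatti, and M. C. Campi, "A coverage theory for least squares," *Journal of the Royal Statistical Society, Series B*, vol. 79, pp. 1367–1389, 2017.

[3] S. S. Wilks, "Determination of sample sizes for setting tolerance limits," *Annals of Mathematical Statistics*, vol. 12, pp. 91–96, 1941.

[4] V. Vovk, "Conditional validity of inductive conformal predictors," in *Proc. Asian Conference on Machine Learning*, 2012.

[5] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM Journal on Optimization*, vol. 19, pp. 1211–1230, 2008.

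[6] A. Carè, S. Garatti, and M. C. Campi, "Scenario min-max optimization and the risk of empirical costs," *SIAM Journal on Optimization*, vol. 25, 2015.

[7] M. C. Campi and S. Garatti, "Compression, generalization and learning," *Journal of Machine Learning Research*, vol. 24, 2023.

[8] R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani, "Predictive inference with the jackknife+," *Annals of Statistics*, vol. 49, 2021.

[9] M. Bian and R. F. Barber, "Training-conditional coverage for distribution-free predictive inference," *Electronic Journal of Statistics*, vol. 17, 2023.

[10] R. Liang and R. F. Barber, "Algorithmic stability implies training-conditional coverage for distribution-free prediction methods," arXiv:2311.04295.

[11] N. Amann, H. Leeb, and L. Steinberger, "Uncertainty quantification via cross-validation and its variants under algorithmic stability," arXiv:2312.14596.

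[12] N. Amann, "Conditional validity and a fast approximation formula of full conformal prediction sets," arXiv:2508.05272.

[13] V. Feldman and J. Vondrák, "High probability generalization bounds for uniformly stable algorithms with nearly optimal rate," in *Proc. Conference on Learning Theory*, 2019.

[14] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms," in *Proc. Conference on Learning Theory*, 2020.

[15] B. Kim and R. F. Barber, "Black-box tests for algorithmic stability," *Information and Inference*, vol. 12, 2023.

[16] A. Bhattacharyya, B. Zhang, and R. F. Barber, "Approximating full conformal prediction: distribution free guarantees via the tournament correction," arXiv:2605.29200.

[17] Z. Tuza, "Inequalities for two set systems with prescribed intersections," *Graphs and Combinatorics*, vol. 3, 1987.

[18] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM Journal on Discrete Mathematics*, vol. 8, 1995.

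[19] O. Marchal and J. Arbel, "On the sub-Gaussianity of the Beta and Dirichlet distributions," *Electronic Communications in Probability*, vol. 22, 2017.

[20] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Advances in Adaptive Data Analysis*, vol. 3, 2011.
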